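\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Semidefinite Representation of Finite-Horizon Gaussian Sequential Rate-Distortion Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential rate-distortion (SRD) problem asks how little information a causal reproduction of a random process can use while meeting given accuracy requirements. In this paper, we treat its finite-horizon version for time-varying vector Gauss-Markov sources with positive definite noise covariances, under weighted mean-square distortion constraints. Tanaka, Kim, Parrilo and Mitter showed that this problem is solved by a linear-Gaussian sensor and a Kalman filter, designed by determinant maximization. We give a short proof of their theorem. We first show that the error covariances of any finite-rate policy satisfy the matrix inequalities of the determinant maximization problem, and we bound the rate in terms of them by expanding the posterior entropy backward in time. We then show that linear-Gaussian sensors attain the bound. The policy is never replaced by a Gaussian one, and the sensor-estimator separation principle comes out as a consequence.
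\end{abstract}

\section{Introduction}

In this paper, we give a direct proof of the semidefinite programming (SDP) solution of the finite-horizon Gaussian sequential rate-distortion (SRD) problem. A vector Gauss-Markov source $\bx_t$ is to be reproduced, without delay, by a process $\bz_t$. Among all randomized causal rules that keep the weighted mean-square error below a positive level at each time, one seeks a rule that minimizes the directed information \cite{massey} from the source to the reproduction. The minimum is a lower bound on the number of bits spent by a zero-delay code \cite{tatikonda,derpich}.

The problem goes back to Gorbunov and Pinsker \cite{gp}, who showed that jointly Gaussian reproductions suffice. Tatikonda, Sahai and Mitter \cite{tatikonda} brought it into networked control. For sources with positive definite noise covariances, Tanaka, Kim, Parrilo and Mitter \cite{tkpm} reduced it to determinant maximization (max-det) under linear matrix inequality (LMI) constraints. They also showed how to turn the solution into an optimal policy, consisting of a memoryless linear-Gaussian sensor and a Kalman filter. This is the result that we reprove, under the same assumptions, as Theorem~\ref{thm}.

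The proof in \cite{tkpm} has three stages. An arbitrary policy is replaced by a linear-Gaussian one. That policy is converted into a sensor and a filter. Finally, the sensor design problem is rewritten, by matrix identities and a slack variable $\Pi_t$, as a max-det problem. The later treatments known to us \cite{tem,sabag,ltk} also establish the structure of an optimal policy first and derive the convex program afterwards.

Our proof passes from an arbitrary policy to the max-det problem in one step. The point is that every ingredient of that problem has a meaning for nonlinear, non-Gaussian policies as well. The block matrix in the LMI is the joint covariance of a filtering error and a prediction error. The slack variable $\Pi_t$ is the covariance of what remains of the first error after linear regression on the second. The constant in the objective is the entropy of the source, up to normalization. With these identifications, the converse is the Shannon lower bound \cite{shannon} combined with the chain rule taken backward in time, and achievability is its equality case.

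Two ideas are borrowed. The entropy of a state given its successor was used for this type of problem by Sabag, Tian, Kostina and Hassibi \cite{sabag}, as one step in a reduction to Gaussian encoders. The regression we use is the backward step of the Rauch-Tung-Striebel smoother \cite{rts}. The max-det problem and the formula for the sensor are, of course, those of \cite{tkpm}. We do not address the infinite-horizon formula, for which \cite{tkpm} relies on the separate paper \cite{stationary}.

Section~\ref{secform} states the three optimization problems involved. Section~\ref{secbound} presents two lemmas, and Section~\ref{secsdp} deduces the theorem from them. Section~\ref{secrelated} compares the argument with earlier ones, and Section~\ref{secconc} concludes. The appendices list the textbook facts we use and prove the two lemmas.

{\bf Notation:} Random vectors are set in boldface. We write $\bx_s^t=(\bx_s,\dots,\bx_t)$, which is empty if $s>t$, and $\bx^t=\bx_1^t$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\|x\|_\Theta^2=x^\top\Theta x$. Logarithms are natural, and $\log 0=-\infty$.

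\section{Problem Formulation}
\label{secform}

The classical scalar case shows the pattern of the proof. Let $\bx\sim\mathcal N(0,1)$, and let $\bz$ be any reproduction with $\E(\bx-\bz)^2\le D$. Put $p=\E(\bx-\E(\bx|\bz))^2$. Then $p\le\min\{1,D\}$ and
\[
I(\bx;\bz)=h(\bx)-h(\bx|\bz)\ge-\tfrac12\log p .
\]
Conversely, for $0<p\le 1$, a sensor with signal-to-noise ratio $1/p-1$ has error variance $p$ and meets this bound with equality. The converse does not modify $\bz$. It only extracts from $\bz$ a feasible point $p$ of a convex problem. We shall do the same for processes.

\subsection{Gaussian SRD problem}

The source takes values in $\mathbb R^{n_t}$ and obeys
\begin{equation}
\label{source}
\bx_{t+1}=A_t\bx_t+\bw_t,\qquad t=0,\dots,T-1 .
\end{equation}
Here $\bx_0\sim\mathcal N(0,P_0)$ and $\bw_t\sim\mathcal N(0,W_t)$ are mutually independent, with $P_0\succ0$ and $W_t\succ0$. The matrices $A_t$ are arbitrary. Weights $\Theta_t\succeq0$ and levels $D_t>0$ are given for $t=1,\dots,T$. These assumptions are in force throughout.

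A \emph{policy} is a sequence of Borel stochastic kernels $q(dz_t|x^t,z^{t-1})$ on $\mathbb R^{n_t}$, $t=1,\dots,T$. No densities or moments are assumed. The problem is
\begin{align*}
\text{\bf (P-SRD):}\quad\min\;\;& I(\bx^T\to\bz^T)\triangleq\sum_{t=1}^T I(\bx^t;\bz_t|\bz^{t-1})\\
\text{s.t.}\;\;&\E\|\bx_t-\bz_t\|_{\Theta_t}^2\le D_t,\quad t=1,\dots,T,
\end{align*}
over all policies. A policy generates $\bz^t$ from $\bx^t$ alone, so
\begin{equation}
\label{causal}
\bw_t^{T-1}\text{ is independent of }(\bx^t,\bz^t),\quad 1\le t<T.
\end{equation}
This is the only property of policies that we use. It gives $I(\bx^T;\bz_t|\bz^{t-1})=I(\bx^t;\bz_t|\bz^{t-1})$, and hence\footnote{One may also let $\bx^t$ include $\bx_0$ in (P-SRD). Then (\ref{causal}) still holds, and the objective becomes $I(\bx_0^T;\bz^T)$. This is at least $I(\bx_1^T;\bz^T)$, with equality for the sensor policies below, so the theorem and its proof are unaffected.}
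\begin{equation}
\label{di}
I(\bx^T\to\bz^T)=I(\bx^T;\bz^T).
\end{equation}

\subsection{Linear-Gaussian sensor design problem}

A \emph{sensor} and its estimator are given by
\begin{equation}
\label{sensor}
\by_t=C_t\bx_t+\bv_t,\qquad \bz_t=\E(\bx_t|\by^t).
\end{equation}
The noises $\bv_t\sim\mathcal N(0,V_t)$, $V_t\succ0$, are independent of each other and of the source. The dimension $r_t$ of $\by_t$ is free, and $r_t=0$ means that nothing is measured. By the Kalman filter equations \cite{am}, the error covariances $P_t=\Cov(\bx_t-\bz_t)$ are determined from $P_0$ by
\begin{equation}
\label{riccati}
P_t^{-1}=(A_{t-1}P_{t-1}A_{t-1}^\top+W_{t-1})^{-1}+C_t^\top V_t^{-1}C_t .
\end{equation}
Moreover, $\bz_t$ is a linear function of $(\bx_t,\bz_{t-1},\bv_t)$, with $\bz_0=0$, so (\ref{sensor}) defines a policy. The design problem is
\begin{align*}
\text{\bf (P-LGS):}\quad\min\;\;&\sum_{t=1}^T I(\bx_t;\by_t|\by^{t-1})\\
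\text{s.t.}\;\;&\E\|\bx_t-\bz_t\|_{\Theta_t}^2\le D_t,\quad t=1,\dots,T,
\end{align*}
over all sensors. Since $\bv_t$ is independent of $(\bx^T,\by^{t-1})$, the chain rule gives
\begin{equation}
\label{lgs}
\sum_{t=1}^T I(\bx_t;\by_t|\by^{t-1})=I(\bx^T;\by^T).
\end{equation}

\subsection{Max-det problem}

The third problem is that of \cite[Theorem 1]{tkpm}, where $P_t$ is written $P_{t|t}$. Its variables are symmetric matrices $\{P_t,\Pi_t\}_{t=1}^T$:
\begin{subequations}
\label{sdp}
\begin{align}
\min\;\;& f(\Pi)\triangleq c-\tfrac12\sum\nolimits_{t=1}^T\log\det\Pi_t\\
\text{s.t.}\;\;&\Pi_t\succ0,\quad 1\le t\le T,\label{cpos}\\
&P_{t+1}\preceq A_tP_tA_t^\top+W_t,\quad 0\le t<T,\label{cpred}\\
&\begin{bmatrix}P_t-\Pi_t&P_tA_t^\top\\A_tP_t&A_tP_tA_t^\top+W_t\end{bmatrix}\succeq0,\;\;1\le t<T,\label{clmi}\\
&\Pi_T=P_T,\label{cend}\\
&\Tr(\Theta_tP_t)\le D_t,\quad 1\le t\le T.\label{cdist}
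\end{align}
\end{subequations}
The constant is
\[
c=\tfrac12\log\det(A_0P_0A_0^\top+W_0)+\tfrac12\sum\nolimits_{t=1}^{T-1}\log\det W_t .
\]
For $P\succeq0$, define $S_T(P)=P$ and
\[
S_t(P)=P-PA_t^\top(A_tPA_t^\top+W_t)^{-1}A_tP,\quad t<T .
\]
When $P_t\succeq0$, the Schur complement criterion says that (\ref{clmi}) is equivalent to $\Pi_t\preceq S_t(P_t)$.

\section{Backward Entropy Bound}
\label{secbound}

The first lemma associates a point of (\ref{sdp}) with any causal observation process. We will apply it both to the output $\bz$ of a policy and to the output $\by$ of a sensor.

\begin{lemma}
\label{lem1}
Let $\bu_1,\dots,\bu_T$ be random vectors that satisfy (\ref{causal}) with $\bu$ in place of $\bz$. Put
\[
P_t=\Cov\big(\bx_t-\E(\bx_t|\bu^t)\big),\qquad \Pi_t=S_t(P_t).
\]
\begin{itemize}
\item[(i)] These matrices satisfy (\ref{cpred})--(\ref{cend}), and
\begin{equation}
\label{bound}
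I(\bx^T;\bu^T)\ge f(\Pi).
\end{equation}
In particular, (\ref{cpos}) holds if $I(\bx^T;\bu^T)<\infty$.
\item[(ii)] If $\bu$ is the output $\by$ of a sensor, (\ref{bound}) is an equality.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{applem1}. Its main point is the order of expansion. Going forward in time, one meets the differences $h(\bx_t|\bu^{t-1})-h(\bx_t|\bu^t)$, and the maximum entropy inequality bounds the first term from the wrong side. Going backward, one has
\[
I(\bx^T;\bu^T)=h(\bx^T)-\sum\nolimits_{t=1}^T h(\bx_t|\bx_{t+1}^T,\bu^T).
\]
Every term that depends on the policy now carries a minus sign, so each can be bounded separately by the entropy of a Gaussian vector with covariance $\Pi_t$.

The second lemma goes from a point of (\ref{sdp}) back to a sensor. It is proved in Appendix~\ref{applem2}.

\begin{lemma}
\label{lem2}
Let $\{P_t,\Pi_t\}$ satisfy (\ref{cpos})--(\ref{cend}). Then
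\begin{equation}
\label{snr}
\SNR_t\triangleq P_t^{-1}-(A_{t-1}P_{t-1}A_{t-1}^\top+W_{t-1})^{-1}
\end{equation}
is well defined and positive semidefinite. Every sensor with $C_t^\top V_t^{-1}C_t=\SNR_t$ for all $t$ has error covariances $P_t$ and satisfies $I(\bx^T;\by^T)\le f(\Pi)$.
\end{lemma}

Such a sensor always exists. Take a compact singular value decomposition $\SNR_t=U_t\Lambda_tU_t^\top$, and set $C_t=U_t^\top$ and $V_t=\Lambda_t^{-1}$. Its dimension is $r_t=\rank\SNR_t$.

\section{SDP-Based Synthesis}
\label{secsdp}

The two lemmas yield Theorem 1 of \cite{tkpm}, together with the separation principle (Proposition 1 there) and the existence of optimal solutions.

\begin{theorem}
\label{thm}
Consider the source (\ref{source}) on a finite horizon, with $P_0\succ0$, $W_t\succ0$, $\Theta_t\succeq0$ and $D_t>0$.
\begin{itemize}
\item[(a)] Problem (\ref{sdp}) has an optimal solution, and its optimal value $f^*$ is also that of (P-SRD) and of (P-LGS).
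\item[(b)] Compute $\SNR_t$ by (\ref{snr}) from an optimal solution of (\ref{sdp}). Any sensor with $C_t^\top V_t^{-1}C_t=\SNR_t$ for all $t$, followed by its Kalman filter, is optimal for (P-LGS).
\item[(c)] Every optimal solution of (P-LGS) is optimal for (P-SRD).
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For small $\delta>0$, the choice $P_t=\delta I$ and $\Pi_t=S_t(\delta I)=\delta I-O(\delta^2)$ is feasible for (\ref{sdp}). At any feasible point, $0\prec\Pi_t\preceq P_t\preceq\Cov(\bx_t)$, where the last inequality follows from (\ref{cpred}) by induction. On a sublevel set of $f$, each $\det\Pi_t$ is therefore bounded away from zero. So the sublevel sets are compact, and the minimum $f^*$ is attained.

Next, take a policy that is feasible for (P-SRD) and has finite cost, and apply Lemma~\ref{lem1}(i) with $\bu=\bz$. The resulting point also satisfies (\ref{cdist}), because the conditional mean is the best estimator:
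\[
\Tr(\Theta_tP_t)\le\E\|\bx_t-\bz_t\|_{\Theta_t}^2\le D_t .
\]
By (\ref{di}) and (\ref{bound}), every feasible policy thus costs at least $f^*$.

For any sensor that is feasible for (P-LGS), this bound, (\ref{di}), data processing and (\ref{lgs}) give
\begin{equation}
\label{chain}
f^*\le I(\bx^T\to\bz^T)\le\sum_{t=1}^T I(\bx_t;\by_t|\by^{t-1}).
\end{equation}
By Lemma~\ref{lem2}, the sensor in (b) is feasible and makes the right-hand side at most $f^*$. This proves (a) and (b). For any optimal sensor, both ends of (\ref{chain}) equal $f^*$, which proves (c).
\end{IEEEproof}

\begin{remark}
The lemmas do not involve $D_t$. Hence the same proof applies when the distortion constraints are replaced by a penalty $\sum_t\frac{\alpha_t}{2}\E\|\bx_t-\bz_t\|_{\Theta_t}^2$ with $\alpha_t\ge0$. One drops (\ref{cdist}) and adds $\sum_t\frac{\alpha_t}{2}\Tr(\Theta_tP_t)$ to $f$. This is the soft-constrained program of \cite{tkpm}.
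\end{remark}

\begin{remark}
The dimension $\rank\SNR_t$ is the smallest possible for an optimal sensor, as stated in \cite{tkpm}. Indeed, the optimal $\Pi_t$ are unique because $f$ is strictly convex. They equal $S_t(P_t)$, since otherwise they could be increased. For $t<T$ we have $S_t(P)^{-1}=P^{-1}+A_t^\top W_t^{-1}A_t$, so the optimal $P_t$ are unique too. By Lemma~\ref{lem1}, every optimal sensor has these error covariances, and (\ref{riccati}) then forces $C_t^\top V_t^{-1}C_t=\SNR_t$.
\end{remark}

\section{Related Works}
\label{secrelated}

\subsection{Proofs through Gaussian policies}

In \cite{tkpm}, following \cite{tatikonda}, the joint law of the source and the reproduction is replaced by a Gaussian law with the same covariance. One then builds a linear policy from this law and checks by induction that it has the right marginals. Next, one treats the directions in which its noise is degenerate, removes its feedback terms, and uses the causal invertibility of the Kalman filter. These steps take two lemmas and six auxiliary propositions. The matrix determinant and inversion lemmas then produce (\ref{sdp}). None of these steps appears in our proof of Theorem~\ref{thm}, since Lemma~\ref{lem1} extracts only matrices from a policy and Lemma~\ref{lem2} builds the sensor from those matrices.

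The approach through linear policies has been extended to controlled plants \cite{tem}, to side information \cite{sabag}, and to several sensors and singular noise \cite{ltk}. The optimal Gaussian test channel is studied in detail in \cite{cckv}. These works contain results beyond Theorem~\ref{thm}, and our comparison concerns only the uncontrolled problem of Section~\ref{secform}.

\subsection{Entropy bounds}

The closest argument is that of Sabag \emph{et al.} \cite[Section V-A]{sabag}. Their equations (37)--(38) express the rate through the entropy of the previous state given the current state and past observations, and bound that entropy by its Gaussian counterpart. This is the fourth of six claims that establish the structure of an optimal policy. It comes after a reduction to encoders that ignore past states and before the removal of feedback terms. The convex program is then derived separately from the Kalman equations, with $\Pi_t$ as an auxiliary variable. What we add is that the backward entropy of an arbitrary policy is bounded directly by a \emph{feasible} $\Pi_t$. This makes both the structural reductions and the separate derivation unnecessary.

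Kostina and Hassibi \cite{kh} also obtain converses without passing to Gaussian policies. They use a conditional entropy power inequality, which leads to closed-form lower bounds rather than to the program (\ref{sdp}).

\section{Conclusion}
\label{secconc}

For finite-horizon Gauss-Markov sources with positive definite noise covariances, we derived the max-det solution of the SRD problem from one inequality and its equality case. The inequality is a Shannon lower bound taken backward in time. It shows that the variables of the max-det problem are second moments attached to any causal policy, and it gives sensor-estimator separation without a separate argument.

\appendices

\section{Mathematical Preliminaries}
\label{appprelim}

Let $\ba$ and $\ba'$ be square-integrable random vectors, let $\bb$ be any random vector, and let $g$ be a Borel function. The conditional entropy $h(\ba|\bb)\in[-\infty,\infty)$ is the average differential entropy of the conditional law of $\ba$ given $\bb$, where a law without a density has entropy $-\infty$. Besides the chain rule and data processing for mutual information, we use three standard facts.

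\emph{(F1) Chain rules.} We have
\[
h(\ba,\ba'|\bb)=h(\ba'|\bb)+h(\ba|\ba',\bb),
\]
and $I(\ba;\bb)=h(\ba)-h(\ba|\bb)$ whenever $h(\ba)$ is finite.\footnote{No regularity of $\bb$ is needed. If $\phi$ is the standard normal density, then $h(\ba|\bb)=-\E\log\phi(\ba)-\E D_{\rm KL}(q_{\ba|\bb}\|\phi)$, and the first term is finite. Both identities thus follow from the chain rule for relative entropy \cite[Appendix C]{de}.}

\emph{(F2) Maximum entropy} \cite[Section 8.6]{ct}. If $\beps=\ba-g(\bb)$ is square integrable, then
\[
h(\ba|\bb)=h(\beps|\bb)\le h(\beps)\le\tfrac12\log\det(2\pi e\Cov\beps).
\]
Equality holds if $\beps$ is Gaussian and independent of $\bb$.

\emph{(F3) Least squares.} Let $P=\Cov(\ba-\E(\ba|\bb))$. For every $\Theta\succeq0$,
\[
\Tr(\Theta P)\le\E\|\ba-g(\bb)\|_\Theta^2 .
\]
If $g(\bb)$ is square integrable, then $P\preceq\Cov(\ba-g(\bb))$. Both statements follow by expanding the square conditionally on $\bb$.

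\section{Proof of Lemma~\ref{lem1}}
\label{applem1}

(i): Put $\hat\bx_0=0$ and $\hat\bx_t=\E(\bx_t|\bu^t)$ for $t\ge1$. Define the filtering and prediction errors
\[
\be_t=\bx_t-\hat\bx_t,\qquad \bd_t=\bx_{t+1}-A_t\hat\bx_t=A_t\be_t+\bw_t ,
\]
the latter for $0\le t<T$. Since $\bw_t$ is independent of $\be_t$,
\begin{equation}
\label{cov}
\Cov\begin{bmatrix}\be_t\\\bd_t\end{bmatrix}=\begin{bmatrix}P_t&P_tA_t^\top\\A_tP_t&A_tP_tA_t^\top+W_t\end{bmatrix}.
\end{equation}
The vector $\bd_t$ is the error of an estimate of $\bx_{t+1}$ based on $\bu^{t+1}$. So $P_{t+1}\preceq\Cov\bd_t$ by (F3), which is (\ref{cpred}). Constraints (\ref{clmi}) and (\ref{cend}) hold because $\Pi_t=S_t(P_t)$.

Now regress $\be_t$ on $\bd_t$. Set $\beps_T=\be_T$ and, for $1\le t<T$,
\[
\beps_t=\be_t-J_t\bd_t,\qquad J_t=P_tA_t^\top(A_tP_tA_t^\top+W_t)^{-1}.
\]
By (\ref{cov}), $\beps_t$ is uncorrelated with $\bd_t$ and has covariance $\Pi_t$. Moreover,
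\[
\bx_t-\beps_t=\hat\bx_t+J_t(\bx_{t+1}-A_t\hat\bx_t)
\]
is a function of $(\bx_{t+1},\bu^t)$, and $\bx_T-\beps_T=\hat\bx_T$ is a function of $\bu^T$. Hence (F2) gives, for every $t$,
\begin{equation}
\label{key}
h(\bx_t|\bx_{t+1}^T,\bu^T)\le\tfrac12\log\det(2\pi e\,\Pi_t).
\end{equation}
The entropy of the source is
\[
h(\bx^T)=h(\bx_1)+\sum_{t=1}^{T-1}h(\bw_t)=c+\sum_{t=1}^T\frac{n_t}{2}\log(2\pi e).
\]
By (F1) and (\ref{key}),
\[
I(\bx^T;\bu^T)=h(\bx^T)-\sum_{t=1}^T h(\bx_t|\bx_{t+1}^T,\bu^T)\ge f(\Pi).
\]
If some $\Pi_t$ is singular, then $f(\Pi)=+\infty$. So finite information implies (\ref{cpos}).

(ii): For $\bu=\by$, all the vectors involved are jointly Gaussian. Let $t<T$. The residual $\beps_t$ is uncorrelated with
\begin{itemize}
\item $\by^t$, because $\be_t$ and $\bw_t$ are;
\item $\bd_t$, by construction;
\item $\bw_{t+1}^{T-1}$ and $\bv_{t+1}^T$, because it is a function of $(\bx^{t+1},\by^t)$.
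\end{itemize}
It is therefore independent of these vectors jointly, and they determine $(\bx_{t+1}^T,\by^T)$. Likewise, $\beps_T=\be_T$ is independent of $\by^T$. By (F2), equality holds in (\ref{key}) for every $t$, and hence in (\ref{bound}). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem2}}
\label{applem2}

Constraints (\ref{cpos}), (\ref{clmi}) and (\ref{cend}) give $P_t\succeq\Pi_t\succ0$. So $P_t$ is invertible, and inverting (\ref{cpred}) gives $\SNR_t\succeq0$. When $C_t^\top V_t^{-1}C_t=\SNR_t$, equation (\ref{snr}) is the recursion (\ref{riccati}), so the $P_t$ are the error covariances of the sensor. By Lemma~\ref{lem1}(ii) and $\Pi_t\preceq S_t(P_t)$,
\[
I(\bx^T;\by^T)=c-\tfrac12\sum\nolimits_{t=1}^T\log\det S_t(P_t)\le f(\Pi).
\]
\hfill$\blacksquare$

\end{document}
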